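# The exact distance to non-existence of bounded solutions for multiplicative Poisson, Bellman and Shapley equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the equation $w+\lambda=Tw$, where $T$ is a monotone operator that commutes with the addition of constants and acts on bounded measurable functions over an arbitrary measurable space. With no further assumption, we compute the distance from $T$ to the operators whose iterates are unbounded in span. Suppose, in addition, that $T$ is continuous under bounded pointwise convergence. Then this distance equals the infimum of the spans of the measurable rewards whose addition leaves no bounded solution. It also equals the positive part of a gap between two growth rates on asymptotically disjoint sets. We apply this to risk-sensitive control and zero-sum games with compact actions and setwise continuous transitions. For each kernel we express the exact admissible span of measurable rewards through exit probabilities. Under mixing we obtain a necessary and sufficient existence condition for each individual reward. Finally, every open set containing zero is the set of risk factors with a bounded solution for some mixing chain and some bounded reward.

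## 1. Introduction

This paper determines how far a given long-run problem is from losing the bounded solution of its optimality equation. The equation is

$$
w+\lambda=Tw,\qquad w \text{ bounded},\quad \lambda\in\mathbb R. \tag{1.1}
$$

For $Tf=g+\ln\mathbb Pe^f$ it is the Multiplicative Poisson Equation (MPE). With optimisation over actions it becomes the risk-sensitive Bellman or Shapley equation. A bounded solution shows that the time-averaged $n$-step values converge to $\lambda$, uniformly in the starting point.

On general state spaces, solutions are usually obtained from sufficient conditions such as a small risk factor, equivalent transition probabilities or a Lyapunov function, see [3, 4, 8, 9, 10]. Pitera and Stettner [17] studied the limits of this approach for uncontrolled Feller kernels with mixing constant $\Lambda$. They proved that $\sup g-\inf g<-\ln\Lambda$ guarantees a bounded solution and that the constant is sharp over the class of all such kernels. Their examples link non-existence to the possibility of staying in remote states at a geometric price, and they ask for a characterisation in such terms. Their bound concerns the worst kernel. It does not give the threshold of a particular kernel, and it does not decide existence for a particular reward of larger span.

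We address both problems, with control and games included. The results are as follows.

1. For every monotone operator that commutes with the addition of constants, we compute the distance to the operators with span-unbounded iterates (Theorem 3.2).

2. Let $T$ also be continuous under bounded pointwise convergence. We define a gap $\Gamma(T)$ by comparing the growth rate that the maximiser can sustain on one set with the rate that the minimiser can sustain on an asymptotically disjoint set. With $\operatorname{sp}(g)=\sup g-\inf g$ and $g$ ranging over bounded measurable functions, Theorem 4.3 states that
$$
\Gamma(T)=\inf\{\operatorname{sp}(g): g+T\text{ has no bounded solution}\}-\inf\{\operatorname{sp}(g): g+T\text{ has one}\}. \tag{1.2}
$$
At most one of the two terms is non-zero, so the gap is a signed distance to the boundary of solvability. No mixing, irreducibility, compactness or convexity is assumed.

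3. Consider risk-sensitive models on Borel spaces with compact actions and setwise continuous transitions. We compute the exact counterpart of $-\ln\Lambda$ for each kernel (Theorem 5.2). Under mixing, a given reward admits a bounded solution if and only if its gap is positive (Theorem 6.1).

4. Under mixing, the risk factors for which a fixed reward admits a bounded solution form an open set containing zero. Every such set occurs (Example 7.2).

Our rewards are measurable. On denumerable spaces this is the class used in [17]. On other spaces the reward that destroys existence need not be continuous, and Example 7.3 shows that this cannot be avoided.

The closest earlier results concern finite state spaces. Solvability for all rewards was characterised by Cavazos-Cadena and Hernández-Hernández [6] for the MPE, and by Akian, Gaubert and Hochart [1, 2] and Hochart [12] for Shapley operators. Lins [16], building on [15], proved that the solution set is non-empty and bounded in span exactly when Collatz–Wielandt numbers of complementary sets are strictly ordered. For a finite space his condition is $\Gamma(T)>0$, and our definition is modelled on it. In the linear theory, the comparison of a growth rate with its part at infinity is familiar from the essential spectral radius [19] and from countable Markov shifts [7]. Non-existence in denumerable control models is studied in [5].

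Several tools are borrowed. Limits of discounted relative values are standard, see [13, 18]. Gromov products were applied to non-expansive maps by Karlsson [14]. Proposition 4.2 is a gliding hump argument of the kind used for Nikodym's convergence theorem. The local contraction estimate comes from [8, 17].

Section 2 contains the setup. Section 3 treats operators without continuity, and Section 4 proves (1.2). Sections 5 and 6 deal with a given kernel and a given reward, respectively. Section 7 collects examples.

## 2. Preliminaries

Let $(E,\mathcal E)$ be a non-empty measurable space, and let $B(E)$ be the space of bounded measurable real functions with the supremum norm. All subsets of $E$ below are measurable. Note that $\operatorname{sp}(f)$ is twice the span semi-norm of [17].

By an *operator* we mean a map $T\colon B(E)\to B(E)$ such that

$$
f\le f'\ \Rightarrow\ Tf\le Tf',\qquad T(f+s)=Tf+s,\quad s\in\mathbb R. \tag{A.1}
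$$

This gives

$$
\inf(f-f')\le Tf-Tf'\le \sup(f-f'), \tag{2.1}
$$

so $T$ is non-expansive both in norm and in span. The *continuity condition* is

$$
\sup_n\|f_n\|<\infty,\ \ f_n\to f \text{ pointwise}\quad\Rightarrow\quad Tf_n\to Tf\text{ pointwise}. \tag{A.2}
$$

For $g\in B(E)$ put $T_gf:=g+Tf$. Under (A.2), each map $g\mapsto T_g^n0(x)$ is continuous under bounded pointwise convergence.

We call $T$ *solvable* if (1.1) has a solution with $w\in B(E)$. We call it *span-bounded* if

$$
N(T):=\sup_n\operatorname{sp}(T^n0)<\infty .
$$

For $A,B\in\mathcal E$ define the Collatz–Wielandt numbers

$$
\lambda^+(A):=\inf_{f\in B(E)}\sup_{A}(Tf-f),\qquad \lambda^-(B):=\sup_{f\in B(E)}\inf_{B}(Tf-f),
$$

with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$. The first increases with the set and is at most $\sup T0$. The second decreases with the set and is at least $\inf T0$. The *minimal displacement* is

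$$
\delta(T):=\inf_{f\in B(E)}\operatorname{sp}(Tf-f).
$$

The *dual operator* $T^*f:=-T(-f)$ inherits (A.2), solvability and span-boundedness from $T$. It satisfies $\lambda^{\pm}_{T^*}=-\lambda^{\mp}_T$.

**The risk-sensitive model.** Our main example is the following. The space $E$ is Borel, and $U=U_1\times U_2$ is a product of compact metric action spaces. The Borel transition kernel $\mathbb P^\xi(x,B)$ is continuous in $\xi\in U$ for each $x$ and $B$. A *reward* is a bounded Borel function $c(x,\xi)$ that is continuous in $\xi$. Put

$$
L_ch(x):=\min_{\sigma\in\mathcal P(U_1)}\max_{\tau\in\mathcal P(U_2)}\int_U e^{c(x,\xi)}\,\mathbb P^\xi h(x)\,(\sigma\otimes\tau)(d\xi),\qquad S_cf:=\ln L_ce^f. \tag{2.2}
$$

If $U$ is a single point, then (1.1) for $S_c$ is the MPE. If only $U_2$ is a single point, it is the Bellman equation of a risk-averse cost minimiser. If only $U_1$ is, it is that of a risk-seeking reward maximiser. The risk factor is absorbed in $c$.

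The extrema in (2.2) can be computed over countable dense sets, so $S_c$ acts on $B(E)$. It clearly satisfies (A.1). If $h_n\to h$ boundedly and pointwise, Dini's theorem gives $\max_\xi\mathbb P^\xi(\sup_{k\ge n}|h_k-h|)(x)\to0$. Hence $L_ch_n\to L_ch$ pointwise, and $S_c$ satisfies (A.2).

The *mixing condition*, assumed only where stated, is

$$
|\mathbb P^\xi(x,B)-\mathbb P^{\xi'}(x',B)|\le\Lambda<1\quad\text{for all }x,x',\xi,\xi',B. \tag{A.3}
$$

We return to a general operator. For $\varepsilon>0$, Banach's theorem gives a unique $u_\varepsilon\in B(E)$ with

$$
Tu_\varepsilon=(1+\varepsilon)u_\varepsilon .
$$

The next facts are standard, see e.g. [11] for finite $E$. We include the proof for completeness.

**Proposition 2.1.** *Let $T$ satisfy (A.1).*

1. *We have $\inf T^n0\le n\lambda^-(E)\le n\lambda^+(E)\le\sup T^n0$. Moreover, $\frac1n\inf T^n0\to\lambda^-(E)$ and $\frac1n\sup T^n0\to\lambda^+(E)$.*
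2. *We have $\varepsilon\sup u_\varepsilon\ge\lambda^+(E)$ and $\varepsilon\inf u_\varepsilon\le\lambda^-(E)$, with equality in the limit $\varepsilon\to0$. Hence $\delta(T)=\lambda^+(E)-\lambda^-(E)=\lim_{\varepsilon\to0}\operatorname{sp}(Tu_\varepsilon-u_\varepsilon)$.*
3. *If $T$ is solvable, or if $\liminf_{\varepsilon\to0}\operatorname{sp}(u_\varepsilon)<\infty$, then $T$ is span-bounded.*
4. *If $T$ is span-bounded, then $\delta(T)=0$ and $\|T^n0-n\lambda\|\le N(T)$ for $\lambda:=\lambda^\pm(E)$. If (A.2) also holds, then $T$ is solvable.*

*Proof.* (1.) If $Tf\le f+\alpha$, then $T^n0\le n\alpha+\operatorname{sp}(f)$. Conversely, if $T^n0\le n\alpha$, then $f:=\min_{0\le k<n}(T^k0-k\alpha)$ satisfies $Tf\le f+\alpha$. These two implications and their duals give the claim.

(2.) The first inequality holds because $Tu_\varepsilon-u_\varepsilon=\varepsilon u_\varepsilon$. Let $Tf\le f+\alpha$ and $s:=\sup(u_\varepsilon-f)$. By (2.1), $(1+\varepsilon)(u_\varepsilon-f)\le\alpha+s-\varepsilon f$. Thus $\varepsilon s\le\alpha-\varepsilon\inf f$, and $\varepsilon\sup u_\varepsilon\le\alpha+\varepsilon\operatorname{sp}(f)$. This identifies the limit. The statements about the infimum are dual. Finally, $\operatorname{sp}(Tf-f)\ge\lambda^+(E)-\lambda^-(E)$ for every $f$.

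(3.) Non-expansiveness gives $\operatorname{sp}(T^n0)\le2\operatorname{sp}(f)+n\operatorname{sp}(Tf-f)$. Take for $f$ a solution, or take $f=u_\varepsilon$ and let $\varepsilon\to0$ along a suitable sequence.

(4.) The first assertion follows from (1.). Under (A.2), the function $f:=\limsup_n(T^n0-n\lambda)$ satisfies $Tf\ge f+\lambda$. The sequence $T^kf-k\lambda$ is therefore non-decreasing, and it is bounded in norm by $\|f\|+N(T)$. Its limit solves (1.1). ∎

## 3. Span-boundedness of the iterates without continuity assumptions

Span-boundedness is the estimate on which the span-contraction method rests. In this section we compute how much an arbitrary operator can be perturbed before this estimate fails. The distance between two operators is

$$
d(T,T'):=\sup_{f,x}(T'f-Tf)(x)-\inf_{f,x}(T'f-Tf)(x).
$$

In particular, $d(T,T_g)=\operatorname{sp}(g)$ and $d(S_c,S_{c'})\le\operatorname{sp}(c-c')$.

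Following Gromov's terminology, we say that a sequence $(u_n)$ in $B(E)$ *converges at infinity* if

$$
\langle u_m,u_n\rangle:=\operatorname{sp}(u_m)+\operatorname{sp}(u_n)-\operatorname{sp}(u_m-u_n)\to\infty\quad\text{as }m,n\to\infty.
$$

The *displacement at infinity* is

$$
\Delta(T):=\inf\Big\{\liminf_n\operatorname{sp}(Tu_n-u_n):\ (u_n)\text{ converges at infinity}\Big\}\in[\delta(T),\infty].
$$

Both $\Delta$ and $\delta$ are invariant under duality and $1$-Lipschitz with respect to $d$.

**Lemma 3.1.** *Let $T$ satisfy (A.1), with $\delta(T)=0$ and $\Delta(T)<\infty$, and let $\eta>0$. After replacing $T$ by $T^*$ if necessary, the following holds with $\lambda:=\lambda^\pm(E)$. There are numbers $a\le\lambda-\eta$ and $b\ge\lambda+\eta$ with $b-a\le\Delta(T)+3\eta$, and functions $v_n,w_n\in B(E)$, $n\ge1$, such that*

$$
\sup v_n=0=\inf w_n,\qquad Tv_n\ge v_n+a,\qquad Tw_n\le w_n+b,\qquad v_m+m\le w_n\quad(m\le n). \tag{3.1}
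$$

*Proof.* Take $(u_n)$ converging at infinity with $\operatorname{sp}(Tu_n-u_n)\le\Delta(T)+\eta$. We have $\inf(Tu_n-u_n)\le\lambda\le\sup(Tu_n-u_n)$. Passing to a subsequence along which both extremes converge, we find $a,b$ as stated with $a\le Tu_n-u_n\le b$ for all $n$.

Define

$$
(u|u'):=\inf\big[(u'-\inf u')-(u-\sup u)\big].
$$

Then $\langle u,u'\rangle=(u|u')+(u'|u)$ and $(-u|-u')=(u'|u)$. By a diagonal argument we may assume that $p_m:=\lim_n(u_m|u_n)$ and $q_m:=\lim_n(u_n|u_m)$ exist in $[0,\infty]$. Since $p_m+q_m\to\infty$, one of these sequences has infinite upper limit. Replacing $(T,u_n)$ by $(T^*,-u_n)$ exchanges them, so we assume $\limsup p_m=\infty$.

We also have $(u_n|u_n)=\operatorname{sp}(u_n)\to\infty$. We can therefore select a further subsequence, term by term, such that $(u_m|u_n)\ge m$ for $m\le n$. Put $v_n:=u_n-\sup u_n$ and $w_n:=u_n-\inf u_n$. ∎

**Theorem 3.2.** *Let $T$ satisfy (A.1). Then*

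$$
\inf\{d(T,T'):\ T'\text{ satisfies (A.1) and is not span-bounded}\}=\Delta(T)-\delta(T).
$$

*Proof.* *Step 1: if $T$ is not span-bounded, both sides vanish.* By Proposition 2.1, $\operatorname{sp}(u_\varepsilon)\to\infty$ as $\varepsilon\to0$. For $\varepsilon'\le\varepsilon$ we have

$$
(1+\varepsilon)(u_\varepsilon-u_{\varepsilon'})=Tu_\varepsilon-Tu_{\varepsilon'}-(\varepsilon-\varepsilon')u_{\varepsilon'}.
$$

Taking spans gives $\operatorname{sp}(u_\varepsilon-u_{\varepsilon'})\le\operatorname{sp}(u_{\varepsilon'})$, that is, $\langle u_\varepsilon,u_{\varepsilon'}\rangle\ge\operatorname{sp}(u_\varepsilon)$. So $(u_{1/n})$ converges at infinity, and Proposition 2.1 yields $\Delta(T)=\delta(T)$.

From now on $T$ is span-bounded, so that $\delta(T)=0$.

*Step 2: the lower bound.* Suppose that $T'$ is not span-bounded and $d(T,T')<\infty$. Put $T^{(t)}:=(1-t)T+tT'$. Let $t_0$ be the infimum of those $t\in[0,1]$ for which $T^{(t)}$ is not span-bounded. For each such $t$, Step 1 gives $\Delta(T^{(t)})=\delta(T^{(t)})$. For $t=0$ and for $t<t_0$ we have $\delta(T^{(t)})=0$. By the Lipschitz property, $\Delta(T^{(t_0)})=\delta(T^{(t_0)})=0$. Hence $\Delta(T)\le t_0\,d(T,T')\le d(T,T')$.

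*Step 3: the upper bound.* Assume $\Delta(T)<\infty$ and fix $\eta\in(0,1)$. By Proposition 2.1 there is $\phi\in B(E)$ with $\|T\phi-\phi-\lambda\|\le\eta$. Conjugating all operators by the translation $f\mapsto f+\phi$ preserves $d$, $\Delta$ and span-boundedness. We may thus assume $\|T0-\lambda\|\le\eta$. The problem is also invariant under duality, so we may assume (3.1). In particular $T0\ge a$.

Let $f_m:=(v_m+m-1)^+$ and $\varepsilon_m:=\eta/m^2$. Then

$$
\sup f_m=m-1,\qquad 0\le\varepsilon_mf_m\le\eta/m,\qquad Tf_m\ge f_m+a.
$$

Define

$$
T'u:=Tu\ \vee\ \sup_{m\ge1}\big[(1+\varepsilon_m)f_m+b+\inf(u-f_m)\big]. \tag{3.2}
$$

By (2.1), $Tu\ge f_m+a+\inf(u-f_m)$, so $Tu\le T'u\le Tu+b-a+\eta$. Thus $T'$ satisfies (A.1) and $d(T,T')\le\Delta(T)+4\eta$. It remains to show that $Q:=T'-b$ is not span-bounded.

First take $u=w_n$ in (3.2). For $m\le n$ we have $\inf(w_n-f_m)\le0$, and $(1+\varepsilon_m)f_m\le w_n$ by (3.1). So the $m$-th bracket is at most $w_n+b$. For $m>n$ it is at most $w_n+b+1/n$. Therefore $Qw_n\le w_n+1/n$ for every $n$, and Proposition 2.1 gives

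$$
\inf Q^k0\le0,\qquad k\ge1. \tag{3.3}
$$

Next, $f_1=0$ gives $Qu\ge\inf u$, so $Q^k0\ge0$. Fix $m$ and put $C_k:=(m-1)(1+\varepsilon_m)^{-k}$. We claim that $Q^k0\ge f_m-C_k$. This is true for $k=0$. If it is true for $k$, then

$$
Q^{k+1}0\ge\big((1+\varepsilon_m)f_m-C_k\big)^+\ge\frac{(1+\varepsilon_m)f_m-C_k}{1+\varepsilon_m}=f_m-C_{k+1}.
$$

Hence $\liminf_k\sup Q^k0\ge m-1$ for every $m$. Together with (3.3), this shows that $\operatorname{sp}(Q^k0)\to\infty$. ∎

## 4. Existence of bounded solution for predetermined operator

The operator (3.2) need not come from a change of reward, and $\Delta(T)$ is hard to evaluate from its definition. Under (A.2) both drawbacks disappear. Define the *gap*

$$
\Gamma(T):=\inf\ \lim_{n\to\infty}\big[\lambda^-(B_n)-\lambda^+(A_n)\big], \tag{4.1}
$$

where the infimum is taken over all non-increasing sequences of sets $(A_n)$ and $(B_n)$ with $\bigcap_n(A_n\cap B_n)=\emptyset$. The bracket is non-decreasing in $n$ and takes values in $(-\infty,\infty]$. Monotonicity in the sets and duality give

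$$
\Gamma(T)\ge-\delta(T),\qquad\Gamma(T^*)=\Gamma(T). \tag{4.2}
$$

We first show how to produce sets that compete in (4.1).

**Lemma 4.1.** *Let $T$ satisfy (A.1) and (A.2). Let $v_n\in B(E)$ satisfy $\sup v_n=0$ and $Tv_n\ge(1+\varepsilon_n)v_n+a$, where $0\le\varepsilon_n\to0$. Put $v:=\limsup_nv_n$ and $A:=\{v>-\infty\}$.*

1. *If $A\ne\emptyset$, then $\lambda^+(A)\ge a$ and $T^k0\ge v+ka$ for all $k$.*
2. *If $A=\emptyset$, then $\Gamma(T)\le\lambda^-(E)-a$.*

*Dually, let $\inf w_n=0$ and $Tw_n\le(1+\varepsilon_n)w_n+b$. Put $w:=\liminf_nw_n$ and $B:=\{w<\infty\}$. If $B\neq\emptyset$, then $\lambda^-(B)\le b$ and $T^k0\le w+kb$. If $B=\emptyset$, then $\Gamma(T)\le b-\lambda^+(E)$.*

*Proof.* (1.) Let $f\in B(E)$ satisfy $f\ge v$. Then $f\vee v_n\to f$ boundedly and pointwise, so

$$
Tf=\lim_nT(f\vee v_n)\ge\limsup_nTv_n\ge v+a .
$$

Induction gives $T^k0\ge v+ka$. For an arbitrary $f\in B(E)$, the number $s:=\sup(v-f)$ is finite, and the last display applies to $f+s$. Thus $Tf-f\ge(v-f)-s+a$. Taking the supremum over $A$ gives $\sup_A(Tf-f)\ge a$.

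(2.) We start with the estimate

$$
\sup_{\{v_n>-j\}}(Tf-f)\ge a-\varepsilon_n\operatorname{sp}(f),\qquad f\in B(E),\quad j>\operatorname{sp}(f). \tag{4.3}
$$

Let $s:=\sup(v_n-f)\ge-\sup f$, and choose $x$ with $v_n(x)-f(x)>s-\eta$. Then $v_n(x)>-\operatorname{sp}(f)-\eta$. By (2.1),

$$
Tf(x)-f(x)\ge Tv_n(x)-s-f(x)\ge a+\varepsilon_nv_n(x)-\eta .
$$

Letting $\eta\to0$ proves (4.3).

By Proposition 2.1, there are points $z_i$ with $T^i0(z_i)<i\lambda^-(E)+1$. We choose $n_1<n_2<\dots$ so that the sets $C_j:=\{v_{n_j}>-j\}$ satisfy

$$
T^i_{\,i\mathbf 1_{C_i\cup\dots\cup C_j}}0(z_i)<i\lambda^-(E)+1,\qquad1\le i\le j. \tag{4.4}
$$

This is possible by induction on $j$. Since $A=\emptyset$, the indicator of $\{v_n>-j\}$ tends to zero pointwise as $n\to\infty$. The $j$ strict inequalities hold with $C_j$ replaced by the empty set, so by (A.2) they hold for large $n_j$.

Put $A_i:=\bigcup_{j\ge i}C_j$ and $Z:=\bigcap_iA_i$. By (4.3), $\lambda^+(A_i)\ge a$ for every $i$. Letting $j\to\infty$ in (4.4) and using $Z\subset A_i$, we get

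$$
T^i_{\,i\mathbf 1_Z}0(z_i)\le i\lambda^-(E)+1 .
$$

Suppose that $Tf\ge f+\mu$ on $Z^c$, for some $f\in B(E)$ and $\mu\in\mathbb R$. For large $i$ we then have $T_{i\mathbf 1_Z}f\ge f+\mu$ on all of $E$. Hence $i\mu-\operatorname{sp}(f)\le i\lambda^-(E)+1$ for large $i$, and $\mu\le\lambda^-(E)$. This shows that $\lambda^-(Z^c)\le\lambda^-(E)$. It remains to use $(A_i)$ and $B_i:=Z^c$ in (4.1).

The dual statements follow by applying the above to $T^*$ and $-w_n$. ∎

The opposite estimate rests on an automatic continuity property of the long-run value. If $T_g$ is solvable, let $\lambda(g)$ be the constant in (1.1). It equals $\lim_nT^n_g0/n$, so it is monotone and $1$-Lipschitz in $g$ for the supremum norm.

**Proposition 4.2.** *Let $T$ satisfy (A.1) and (A.2), and let $r>0$. Assume that $T_g$ is solvable for every $g\in G:=\{g\in B(E):0\le g\le r\}$. If $g_n\in G$ and $g_n\to g$ monotonically, then $\lambda(g_n)\to\lambda(g)$.*

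*Proof.* By duality it suffices to treat $g_n\downarrow g$. Suppose that $\ell:=\lim_n\lambda(g_n)>\lambda(g)$. We construct functions $g=f_0\le f_1\le\dots$ in $G$, points $x_i,y_i$ and integers $k_i$ such that $\lambda(f_j)<\ell$ and

$$
T^{k_i}_{f_j}0(x_i)-T^{k_i}_{f_j}0(y_i)>i,\qquad1\le i\le j. \tag{4.5}
$$

Given $f_j$, fix $\mu\in(\lambda(f_j),\ell)$. The continuous function $t\mapsto\lambda(f_j+t(g_n-f_j)^+)$ equals $\lambda(f_j)$ at $t=0$ and is at least $\ell$ at $t=1$. So there is $t_n\in[0,1]$ for which

$$
h_n:=f_j+t_n(g_n-f_j)^+\in G\quad\text{satisfies}\quad\lambda(h_n)=\mu .
$$

Since $g\le f_j$, we have $h_n\to f_j$ pointwise.

We claim that $N(T_{h_n})\to\infty$. Otherwise, by Proposition 2.1, there is $C$ such that $\|T^k_{h_n}0-k\mu\|\le C$ for all $k$ along a subsequence. By (A.2), the same bound then holds for $f_j$. This forces $\lambda(f_j)=\mu$, which is false.

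For large $n$ the inequalities (4.5) therefore hold with $h_n$ in place of $f_j$, and $N(T_{h_n})>j+1$. Take such an $h_n$ as $f_{j+1}$, and choose $k_{j+1},x_{j+1},y_{j+1}$ accordingly.

The limit $f:=\lim_jf_j$ belongs to $G$. Letting $j\to\infty$ in (4.5) gives $N(T_f)\ge i$ for all $i$. So $T_f$ is not solvable, a contradiction. ∎

We can now prove the main result. Let

$$
R(T):=\inf\{\operatorname{sp}(g):\ g\in B(E),\ T_g\text{ is not solvable}\}.
$$

**Theorem 4.3.** *Let $T$ satisfy (A.1) and (A.2). Then*

$$
R(T)=\Delta(T)-\delta(T)=\max\{\Gamma(T),0\},
$$

$$
\inf\{\operatorname{sp}(g):\ T_g\text{ is solvable}\}=\delta(T)=\max\{-\Gamma(T),0\}.
$$

*Moreover, every $T'$ that satisfies (A.1), (A.2) and $d(T,T')<\Gamma(T)$ is solvable.*

*Proof.* The operator $T_g$ is solvable exactly when $g$ differs by a constant from $f-Tf$ for some $f\in B(E)$. So the infimum in the second formula equals $\delta(T)$. We consider two cases.

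*Case 1: $\delta(T)>0$.* Then $T$ is neither span-bounded nor solvable, so $R(T)=0=\Delta(T)-\delta(T)$. In view of (4.2), we must show that $\Gamma(T)\le-\delta(T)$.

By Proposition 2.1, Lemma 4.1 applies with $\varepsilon_n=1/n$ and

$$
v_n=u_{1/n}-\sup u_{1/n},\qquad w_n=u_{1/n}-\inf u_{1/n},\qquad a=\lambda^+(E),\qquad b=\lambda^-(E).
$$

If $A$ or $B$ is empty, the lemma gives the required bound. Suppose that both are non-empty. At a common point $x$ we would have $v(x)+ka\le w(x)+kb$ for all $k$, which is impossible since $a>b$. So $A$ and $B$ are disjoint, and constant sequences in (4.1) give $\Gamma(T)\le b-a=-\delta(T)$.

*Case 2: $\delta(T)=0$.* Here $\Gamma(T)\ge0$ by (4.2). We show that

$$
\Gamma(T)\le\Delta(T)\le R(T)\le\Gamma(T).
$$

For the first inequality, assume $\Delta(T)<\infty$ and take the objects from Lemma 3.1. Apply Lemma 4.1 to them with $\varepsilon_n=0$. By (3.1), $v_m\le w-m$ for all $m$, so $A\cap B=\emptyset$. We also have $a\le\lambda^\pm(E)\le b$. Whether or not one of the two sets is empty, Lemma 4.1 therefore gives $\Gamma(T)\le b-a\le\Delta(T)+3\eta$. Let $\eta\to0$.

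For the second inequality, note that an unsolvable $T_g$ is not span-bounded, by Proposition 2.1. Theorem 3.2 then gives $\operatorname{sp}(g)\ge\Delta(T)$.

For the third inequality, let $0<r<R(T)$, so that Proposition 4.2 applies. Let $A_n\downarrow A$ and $B_n\downarrow B$, where $A$ and $B$ are now any disjoint sets. Using the solutions for the rewards $r\mathbf 1_{A_n}$ and $r\mathbf 1_{B_n^c}$ as test functions, we get

$$
\lambda^+(A_n)\le\lambda(r\mathbf 1_{A_n})-r,\qquad\lambda^-(B_n)\ge\lambda(r\mathbf 1_{B_n^c}).
$$

By Proposition 4.2 and the inclusion $A\subset B^c$,

$$
\lim_n\big[\lambda^-(B_n)-\lambda^+(A_n)\big]\ge\lambda(r\mathbf 1_{B^c})-\lambda(r\mathbf 1_A)+r\ge r .
$$

Hence $\Gamma(T)\ge R(T)$.

The last assertion follows from Theorem 3.2 and Proposition 2.1. ∎

In particular, under (A.2) no perturbation of the operator destroys existence at a smaller distance than a change of the state reward does.

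**Remark 4.4 (Zero gap).** When $\Gamma(T)=0$, the theorem does not decide whether $T$ itself is solvable. On a two-point space the identity has zero gap and is solvable. The two-state chain in [17, Section 3], at its critical reward, has zero gap and is not solvable. Section 6 shows that mixing removes this ambiguity.

**Remark 4.5 (Continuous time).** Let $\mathcal A\colon\mathcal D\to B(E)$ be a possibly nonlinear generator with domain $\mathcal D\subset B(E)$. Suppose that $I-\mathcal A$ is bijective and that its inverse $T$ satisfies (A.1) and (A.2). For $w=Tf$ we have $Tf-f=\mathcal Aw$. So Theorem 4.3 applies to the equation $\mathcal Aw+g=\lambda$, with $\lambda^+(A)=\inf_{w\in\mathcal D}\sup_A\mathcal Aw$ and $\lambda^-(B)=\sup_{w\in\mathcal D}\inf_B\mathcal Aw$.

## 5. Geometric propagation and the sharp bound for a given kernel

In this section and the next we work with the risk-sensitive model (2.2), and we write $L:=L_0$. We first express the Collatz–Wielandt numbers through exit problems. For $A\in\mathcal E$ let

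$$
r_c(A):=\lim_{n\to\infty}\Big(\sup_{x\in E}\,(\mathbf 1_AL_c)^n1(x)\Big)^{1/n}.
$$

The limit exists by submultiplicativity. The expression under the supremum is the dynamic programming value of

$$
\mathbb E_x\Big[\exp\Big(\sum_{i<n}c(x_i,\xi_i)\Big);\ x_0,\dots,x_{n-1}\in A\Big].
$$

In particular, $r_0(A)$ is the geometric rate at which the optimally controlled process remains in $A$.

For $B\in\mathcal E$ let

$$
s^B_0:=0,\qquad s^B_{n+1}:=\mathbf 1_{B^c}+\mathbf 1_BLs^B_n .
$$

Thus $s_n^B$ is the value of the probability that one of $x_0,\dots,x_{n-1}$ lies outside $B$. It increases with $n$ and decreases with $B$.

We call $B$ *almost invariant* if $\inf s^B_n=0$ for every $n$. We call it *invariant* if it is non-empty and $L\mathbf 1_{B^c}=0$ on $B$. Both notions describe what the minimiser can enforce, and invariant sets are almost invariant. We use the following sequential form of the Doeblin condition:

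$$
\text{every non-increasing sequence of almost invariant sets has non-empty intersection.} \tag{A.4}
$$

**Lemma 5.1.** *In the risk-sensitive model the following statements hold.*

1. *For the operator $S_c$ we have $\lambda^+(A)=\ln r_c(A)$.*
2. *If $B$ is not almost invariant, then $\lambda^-(B)=\infty$ for every $S_c$. If $B$ is almost invariant, then $\lambda^-(B)=0$ for $S_0$.*
3. *Under (A.4), the intersection of a non-increasing sequence of almost invariant sets contains an invariant set.*
4. *Condition (A.3) implies (A.4).*

*Proof.* (1.) Let $H:=\mathbf 1_AL_c$. If $L_ce^f\le\rho e^f$ on $A$, then $H^n1\le\rho^ne^{\operatorname{sp}(f)}$, and so $r_c(A)\le\rho$.

Conversely, let $\rho>r_c(A)$ and choose $n$ with $\sup H^n1<\rho^n$. Put $H_\eta h:=Hh+\eta\sup h$. As $H$ is Lipschitz in norm, $H^n_\eta1\le\rho^n$ for small $\eta>0$. The function $h:=\min_{0\le k<n}\rho^{-k}H^k_\eta1$ is bounded away from zero and satisfies $H_\eta h\le\rho h$. Hence $\lambda^+(A)\le\ln\rho$.

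(2.) Suppose that $\inf s^B_n>0$. For $\theta\in(0,1)$, the function $h:=\max_{1\le k\le n}\theta^ks^B_k$ is bounded away from zero. On $B$ it satisfies

$$
Lh\ge\max_{0\le k<n}\theta^ks^B_{k+1}=h/\theta .
$$

So $\lambda^-(B)=\infty$ for $S_0$. The same holds for $S_c$, since $\|S_cf-S_0f\|\le\|c\|$.

Now let $B$ be almost invariant. Suppose that $0<h\le1$ and $Lh\ge\rho h$ on $B$, with $\rho>1$. The map $L$ is monotone, positively homogeneous and commutes with the addition of constants. Induction therefore gives $h\le\rho^{-k}+s^B_k$, and so $\inf h=0$. This shows that $\lambda^-(B)\le0$. The test function $f=0$ gives equality.

(3.) Let $(B_n)$ be such a sequence. Put $D_n:=\{s_n^{B_n}<1/n\}\subset B_n$. These sets are non-increasing, because $s_n^{B_n}$ increases to some function $s$. Induction on $k$ gives $s^{D_n}_k\le n\,s^{B_n}_{n+k}$, so each $D_n$ is almost invariant. By (A.4), the set $D:=\bigcap_nD_n=\{s=0\}$ is non-empty.

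On $D$ we have $Ls^{B_n}_n=s^{B_n}_{n+1}\le s=0$. Hence $Ls=0$ on $D$, and so $L\mathbf 1_{D^c}=\lim_kL((ks)\wedge1)=0$ on $D$.

(4.) Let $B_n\downarrow\emptyset$ and fix $x_0,\xi_0$. For large $n$ we have $\sup_{x,\xi}\mathbb P^\xi(x,B_n)\le\Lambda+\mathbb P^{\xi_0}(x_0,B_n)<1$. Then $\inf s_2^{B_n}>0$. ∎

Define the *propagation rate* of the kernel by

$$
\varrho:=\sup\Big\{\lim_nr_0(A_n):\ (A_n)\text{ is non-increasing and }\textstyle\bigcap_nA_n\text{ is disjoint from some invariant set}\Big\}.
$$

**Theorem 5.2.** *In the risk-sensitive model, let $k^*:=-\ln\varrho\in[0,\infty]$ if (A.4) holds, and $k^*:=0$ otherwise. Then $S_c$ is solvable for every reward $c$ with $\operatorname{sp}(c)<k^*$. For every $r>k^*$ there is a reward $g\in B(E)$, depending only on the state, such that $\operatorname{sp}(g)<r$ and $S_g$ is not solvable.*

*Proof.* By Theorem 4.3 it suffices to show that $\Gamma(S_0)=k^*$. Since $S_00=0$, we have $\lambda^\pm(E)=0$ and $\Gamma(S_0)\ge0$. By Lemma 5.1, only almost invariant sets $B_n$ can give a finite value in (4.1), and this value is $-\lim_n\ln r_0(A_n)$.

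If (A.4) fails, we may take $A_n=E$, and so $\Gamma(S_0)=0$. If (A.4) holds, then $\bigcap_nB_n$ contains an invariant set $D$. Replacing every $B_n$ by $D$ leaves the value unchanged. Hence $\Gamma(S_0)=-\ln\varrho$. ∎

**Remark 5.3 (Denumerable spaces).** If $E$ is denumerable, then

$$
\varrho=\sup_{D\text{ invariant}}\ \inf_{K\subset D\text{ finite}}r_0(K^c).
$$

Indeed, if $\bigcap_nA_n$ misses $D$, then each finite $K\subset D$ is eventually disjoint from $A_n$. Conversely, one can take $A_n=K_n^c$ with $K_n\uparrow D$. For uncontrolled denumerable chains under (A.3), the bound of [17] now reads $\varrho\le\Lambda$. The solvability for all rewards asked about in [17] is the limiting case $\varrho=0$.

## 6. Existence of bounded solution for predetermined reward function under mixing

Under mixing, the gap decides existence for every reward, whatever its span.

**Theorem 6.1.** *Let the risk-sensitive model satisfy (A.3), and let $c$ be a reward. Then $S_c$ is solvable if and only if $\Gamma(S_c)>0$. In that case:*

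1. *the function $w$ is unique up to an additive constant, and it is continuous whenever $S_c$ preserves bounded continuous functions;*
2. *$S_{c'}$ is solvable for every reward $c'$ with $\operatorname{sp}(c'-c)<\Gamma(S_c)$, and no larger constant has this property.*

*Proof.* Sufficiency and statement (2.) follow from Theorem 4.3. For the rest we use the local contraction argument of [8, 17].

Let $\operatorname{sp}(f),\operatorname{sp}(f')\le M$, put $t:=\operatorname{sp}(f-f')$, and fix $x,x'\in E$. Choose in (2.2) a minimiser for one of the two functions and a best reply for the other. This gives

$$
(S_cf-S_cf')(x)\le\ln\int e^{f-f'}d\mu,\qquad(S_cf-S_cf')(x')\ge\ln\int e^{f-f'}d\mu' .
$$

Here $\mu$ and $\mu'$ are probability measures with densities proportional to $e^{f'}$ with respect to certain mixtures of the measures $\mathbb P^\xi(x,\cdot)$ and $\mathbb P^\xi(x',\cdot)$, respectively.

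By (A.3), these two mixtures have a common part of mass at least $1-\Lambda$. The densities are at least $e^{-M}$. So $\mu$ and $\mu'$ have a common part of mass at least $\theta:=(1-\Lambda)e^{-M}$. After normalising $f-f'$ to have infimum zero, the two integrals lie in $[1,e^t]$ and differ by at most $(1-\theta)(e^t-1)$. Therefore

$$
\operatorname{sp}(S_cf-S_cf')\le\ln\big(\theta+(1-\theta)e^t\big)\le\kappa(M)\,t,\qquad\kappa(M)<1. \tag{6.1}
$$

The last step holds because the middle term is convex in $t\in[0,2M]$, vanishes at $0$, and is less than $2M$ at $2M$.

Let $w$ be a solution and take $M:=2\operatorname{sp}(w)+1$. If $\operatorname{sp}(g)\le1-\kappa(M)$, then by (6.1) the operator $g+S_c$ maps $\{f:\operatorname{sp}(f-w)\le1\}$ into itself. It is therefore span-bounded, and hence solvable. Thus $R(S_c)>0$, and Theorem 4.3 gives $\Gamma(S_c)>0$.

Uniqueness follows from (6.1). Since $\operatorname{sp}(S_c^n0)\le2\operatorname{sp}(w)$, the same inequality gives $\operatorname{sp}(S^n_c0-w)\to0$. This proves the continuity statement. ∎

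For irreducible denumerable models the gap is a difference of two numbers.

**Corollary 6.2.** *Let $E$ be denumerable, assume (A.3), and suppose that $E$ is the only invariant set. Put*

$$
\underline\lambda(c):=\lim_{n\to\infty}\tfrac1n\inf S^n_c0,\qquad\lambda_\infty(c):=\inf_{K\text{ finite}}\ln r_c(K^c).
$$

*Then $\Gamma(S_c)=\underline\lambda(c)-\lambda_\infty(c)$. In particular, a bounded solution exists if and only if $\lambda_\infty(c)<\underline\lambda(c)$.*

*Proof.* By Lemma 5.1, every almost invariant set contains an invariant set and so equals $E$. Hence only $B_n=E$ and $A_n\downarrow\emptyset$ matter in (4.1). Each finite set is eventually disjoint from such $A_n$, so the infimum is attained at complements of finite sets that exhaust $E$. Finally, $\lambda^-(E)=\underline\lambda(c)$ by Proposition 2.1. ∎

## 7. Examples and negative results

The four chains in [17, Section 7] are irreducible and have $r_0(K^c)=1/2$ for every finite $K$ containing the state $1$. Their threshold is therefore exactly $\ln2$. In general the threshold can be much larger than $-\ln\Lambda$, and it depends on the attitude to risk.

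**Example 7.1 (Controlled renewal chain).** *Let $E=\{1,2,\dots\}$ and let $U$ be finite. Under action $\xi$, the chain moves from $x$ to $x+1$ with probability $p(x,\xi)\in(0,\Lambda]$, where $\Lambda<1$, and to $1$ otherwise. For a risk-averse minimiser put $m(x):=\min_\xi[c(x,\xi)+\ln p(x,\xi)]$. Then Corollary 6.2 applies with*

$$
\lambda_\infty(c)=\inf_n\limsup_{x\to\infty}\frac1n\sum_{i<n}m(x+i),
$$

*and $k^*=-\lambda_\infty(0)$. For a risk-seeking maximiser, the minimum in $m$ is replaced by the maximum.*

*Proof.* Every transition gives mass at least $1-\Lambda$ to the state $1$, so (A.3) holds. As $0<p<1$, the only invariant set is $E$.

Let $A=\{x>k\}$ with $k\ge1$. For $x\in A$, the quantity $\ln(\mathbf 1_AL_c)^{n+1}1(x)$ differs from $\sum_{i<n}m(x+i)$ by at most $\|c\|$. By subadditivity,

$$
\ln r_c(A)=\inf_n\sup_{x>k}\frac1n\sum_{i<n}m(x+i).
$$

It remains to take the infimum over $k$ and to note that $\underline\lambda(0)=0$. ∎

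Theorem 5.2 gives a threshold for the class of all rewards of a given span. For a single reward there need not be a risk factor that separates existence from non-existence.

**Example 7.2 (Arbitrary open sets of risk factors).** *Under (A.3), the set $\{\gamma\in\mathbb R:S_{\gamma c}\text{ is solvable}\}$ is open and contains $0$. Conversely, every open set $O\ni0$ arises in this way for an uncontrolled chain on an at most countable space that satisfies (A.3), with a bounded reward.*

*Proof.* Openness follows from Theorem 6.1, and $S_00=0$.

For the converse, let $F$ be an at most countable dense subset of $\mathbb R\setminus O$. The states are $y_+$, $y_-$ and $z_t$ for $t\in F$. Let $\nu$ be the uniform measure on $\{y_+,y_-\}$, and put

$$
\mathbb P(y_\pm,\cdot)=\nu,\qquad\mathbb P(z_t,\cdot)=p_t\delta_{z_t}+(1-p_t)\nu,\qquad\ln p_t:=\ln\cosh t-t\tanh t .
$$

Since $F$ is bounded away from zero, $\sup_tp_t<1$, and (A.3) holds. Let $g(y_\pm):=\pm1$ and $g(z_t):=\tanh t$.

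Normalise $w$ by $\nu(e^w)=1$. The MPE for $\gamma g$ at $y_\pm$ forces $\lambda=\ln\cosh\gamma$. At $z_t$ it reads

$$
e^{w(z_t)}\big(1-e^{\ell_t(\gamma)-\lambda}\big)=(1-p_t)e^{\gamma\tanh t-\lambda},
$$

where $\ell_t(\gamma):=\gamma\tanh t+\ln p_t$ is the tangent line to $\ln\cosh$ at $t$. The right-hand side is bounded above and bounded away from zero, uniformly in $t$. So a bounded solution exists exactly when $\sup_{t\in F}\ell_t(\gamma)<\ln\cosh\gamma$. By strict convexity this means that $\gamma$ is not in the closure of $F$, that is, $\gamma\in O$. ∎

The last two examples show the limits of Theorem 4.3.

**Example 7.3 (Measurable rewards cannot be replaced by continuous ones).** *Let $E=[0,1]$, and let $\nu$ be the Lebesgue measure. A risk-averse minimiser chooses between the Feller kernels $\frac9{10}\delta_x+\frac1{10}\nu$ and $\frac12\delta_0+\frac12\nu$. Then (A.3) holds and $k^*\le\ln2$, but $S_g$ has a continuous solution for every continuous $g$.*

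*Proof.* Both kernels dominate $\nu/10$. The set $(0,1]$ is invariant and $r_0(\{0\})=1/2$, so $\varrho\ge1/2$.

Let $g$ be continuous. For $\mu>e^{g(0)}/2$ put

$$
q_\mu:=\frac{e^g}{(10\mu-9e^g)^+}\in(0,\infty],\qquad\zeta_\mu:=q_\mu(0)\wedge\frac{e^{g(0)}}{2\mu-e^{g(0)}},\qquad h_\mu:=q_\mu\wedge\frac{e^g(\zeta_\mu+1)}{2\mu}.
$$

The function $h_\mu(x)$ is finite, positive and jointly continuous in $(\mu,x)$. Direct substitution shows that $h_\mu(0)=\zeta_\mu$ and

$$
\mu h_\mu=e^g\min\big\{\tfrac9{10}h_\mu+\tfrac1{10},\ \tfrac12h_\mu(0)+\tfrac12\big\}.
$$

As $\mu\to\infty$, we have $\nu(h_\mu)\to0$. As $\mu\downarrow e^{g(0)}/2$, continuity of $g$ makes $q_\mu$ infinite on a fixed neighbourhood of $0$. Hence $\zeta_\mu\to\infty$ and $\nu(h_\mu)\to\infty$. So $\nu(h_\mu)=1$ for some $\mu$, and $w=\ln h_\mu$, $\lambda=\ln\mu$ is a solution. ∎

**Example 7.4 (The role of (A.2)).** *Let $E=\{1,2,\dots\}$ and $Tf:=\sup f$. Then $T$ satisfies (A.1), $R(T)=\infty$ and $\Gamma(T)=0$.*

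*Proof.* The pair $w=g$, $\lambda=\sup g$ solves the equation for $T_g$. On the other hand, $\lambda^-(E)=0$, and $\lambda^+(A)=0$ for every non-empty $A$. Take $A_n=\{x\ge n\}$ and $B_n=E$ in (4.1), and use (4.2). ∎

So without (A.2) the gap need not measure the distance to non-existence, although Theorem 3.2 still applies. We have not determined the exact radius for continuous rewards in weakly continuous risk-averse models. Example 7.3 shows that it can differ from $k^*$.
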